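# Wasserstein Regularisation Generalises in Every Dimension, Even When Its Priors Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Viallard, Haddouche, Şimşekli and Guedj proposed to train $K$ priors, each with one fold of the data removed, and then to minimise the empirical risk plus the mean Wasserstein distance to these priors. Their bound multiplies this distance by twice the Lipschitz constant $L$, so it is informative only when the priors nearly agree. We ask what the algorithm does when its priors overfit and disagree. For convex losses on a Euclidean space and $m$ examples, we prove that the bound holds at the algorithm's output with $2L$ replaced by $\tilde O\big(L(K^{-1/2}+\sqrt{K/m})\big)$. The result is dimension-free, holds with high probability, and assumes no stability of the priors. We show that this rate is sharp up to logarithms, so the choice $K\asymp\sqrt m$ made in their experiments is optimal in the worst case. When the priors are arbitrary empirical risk minimisers, the algorithm learns every convex Lipschitz problem on a bounded domain, including problems on which each prior has constant excess risk. Repeating the split yields the minimax rate $m^{-1/2}$, up to logarithms.

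## 1 Introduction

A learning problem consists of a hypothesis space $\mathcal H$, a data space $\mathcal Z$ and a loss $\ell$. Given a sample $S=(z_1,\dots,z_m)$ drawn *i.i.d.* from an unknown distribution $\mu$, one wants to control the population risk $R_\mu(h)=\mathbb E_{z\sim\mu}\ell(h,z)$ through the empirical risk $\hat R_S(h)=\frac1m\sum_j\ell(h,z_j)$. PAC-Bayesian bounds do so by measuring how far a posterior lies from a prior.

In [VHŞG23], this discrepancy is a Wasserstein distance, and there are several priors. The sample is cut into $K$ folds, and the $i$-th prior may use all the data outside fold $i$. Take equal folds, Dirac priors at $h_1,\dots,h_K$, and a non-negative $L$-Lipschitz loss whose second moment at each prior is at most one. Their Theorem 2 then gives, with probability at least $1-\delta$ and for all $h$,

$$R_\mu(h)\le \hat R_S(h)+2L\,W(h)+\sqrt{\frac{2K\ln(K/\delta)}{m}},\qquad W(h)=\frac1K\sum_{i=1}^K\|h-h_i\|. \tag{1}$$

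Their batch algorithm fits the priors by minimising empirical risks, and then computes

$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}\ \hat R_S(h)+\varepsilon W(h). \tag{2}$$

The bound suggests $\varepsilon=2L$. Their experiments use $\varepsilon=1/m$ or $1/\sqrt m$, together with $K=0.2\sqrt m$, and report gains over empirical risk minimisation (ERM). These values are chosen empirically.

If the priors are far apart, then $W$ is large everywhere and (1) says little. This is the situation to expect when ERM overfits, which is also when a regulariser is needed. We therefore ask: *can regularising towards models that all overfit produce a model that does not?*

Earlier results do not cover this situation. Wasserstein PAC-Bayes bounds with a convergence rate pay for the cardinality, the dimension or the covering numbers of $\mathcal H$ [AEMM22, HG23, BOF26]. Some such price is unavoidable for a bound that holds at every $h$, since uniform convergence fails for convex Lipschitz losses in high dimension [SSSS10, Fel16]. Uniform stability gives dimension-free bounds [BE02, FV19, BKZ20], now in sharp form [NN26]. However, the priors need not be stable. Neither does (2), whose solution can jump between two clusters of priors.

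**Contributions.**

*(i)* We prove that the coefficient $2L$ in (1) can be replaced by a vanishing, dimension-free one at the minimiser of (2). It suffices that the folds are random and that a prior does not know how its own training data are divided (Theorem 1). For convex losses, the objective with a suitable vanishing $\varepsilon$ thus certifies its own minimiser (Corollary 2).

*(ii)* We give matching lower bounds, which determine the best number of folds (Theorem 3).

*(iii)* We show that (2), with arbitrary ERM priors, learns all convex Lipschitz problems on bounded domains. Its worst-case excess risk with the best $K$ is $\tilde\Theta(m^{-1/4})$, and it becomes $\tilde\Theta(m^{-1/2})$ with repeated splits (Theorem 4).

**Outline.** Section 2 fixes the setting. Section 3 states the generalisation bounds, and Section 4 applies them to learning. Appendix A contains three lemmas, and Appendix B proves the main results.

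## 2 Our framework

**Framework.** The space $\mathcal H\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$. Each $\ell(\cdot,z)$ is $L$-Lipschitz on $\mathbb R^d$, and each $\ell(h,\cdot)$ is integrable. In the *convex case*, each $\ell(\cdot,z)$ is also convex. All selections are taken measurable. The symbol $\lesssim$ hides universal constants only.

**Folds.** Let $m=Kk$ with $K\ge2$. Independently of $S$, draw $n\ge1$ independent uniform partitions of $[m]$ into $K$ folds of size $k$. List all the folds as $I_1,\dots,I_N$, where $N=nK$. The algorithm of [VHŞG23] corresponds to $n=1$.

**Priors.** For every $k$-subset $U\subset[m]$, let $h_U\in\mathcal H$ be an arbitrary function of $(z_j)_{j\notin U}$. The priors are $h_i=h_{I_i}$. We call them *fold-blind*, since each depends on the partitions only through the fold it omits. From now on, $W(h)=\frac1N\sum_{i\le N}\|h-h_i\|$, and $\hat h$ is any minimiser in (2).

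Random seeds are allowed, whether shared or drawn independently for each $U$, since we may condition on them. This includes the way priors are trained in [VHŞG23, Algorithm 1], where the omitted fold is deleted from a common sequence of mini-batches.

**Generalisation gaps.** For non-empty $B\subseteq[m]$, define

$$G_B(h)=R_\mu(h)-\frac1{|B|}\sum_{j\in B}\ell(h,z_j),\qquad G=G_{[m]},\qquad G^{\rm cv}=\frac1N\sum_{i=1}^NG_{I_i}(h_i).$$

The term $G^{\rm cv}$ evaluates each prior on data it has not seen, so ordinary concentration inequalities control it. Since $G=\frac1N\sum_iG_{I_i}$, the Lipschitz property gives

$$|G(h)-G^{\rm cv}|\le2L\,W(h)\qquad\text{for all }h. \tag{3}$$

This is the Kantorovich–Rubinstein step in the proof of (1), and it is the step we improve. For $\delta\in(0,1)$, we write

$$\gamma=\frac1{\sqrt{nK}}+\sqrt{\frac Km},\qquad \tau=\ln\frac{2mn}{\delta}.$$

## 3 Wasserstein-based generalisation bounds at the minimiser

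### 3.1 Upper bounds

**Theorem 1.** *Let $\kappa=L/(\varepsilon m)$ in the convex case, and $\kappa=L/\varepsilon$ otherwise. There is a universal constant $C\ge1$ such that, for any fold-blind priors, with probability at least $1-\delta$ over the sample and the partitions, every minimiser $\hat h$ in (2) satisfies*

$$\big|G(\hat h)-G^{\rm cv}\big|\le C\tau^3(\gamma+\kappa)\,L\left(W(\hat h)+\frac Dm\right).$$

The proof is in Appendix B.1. It also covers $\varepsilon=\infty$, where $\hat h$ is a geometric median of the priors and $\kappa=0$. In that case the loss need not be convex.

For convex losses, we have $\kappa\le\gamma$ as soon as $\varepsilon\ge L/\sqrt m$. We can then choose the weight in (2) to dominate the new coefficient. This gives a bound under the same moment assumption as (1).

**Corollary 2.** *Assume that the loss is convex and non-negative, and that $\mathbb E_{z\sim\mu}\ell(h_U,z)^2\le1$ for all $U$ and $S$. If $\varepsilon\ge2C\tau^3\gamma L$, then with probability at least $1-2\delta$,*

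$$R_\mu(\hat h)\le\min_{h\in\mathcal H}\Big\{\hat R_S(h)+\varepsilon W(h)\Big\}+\sqrt{\frac{2K\ln(1/\delta)}{m}}+\frac{\varepsilon D}{m}.$$

With one partition and $K\asymp\sqrt m$, the admissible weight is $\tilde O(Lm^{-1/4})$. With $K=2$ and $n=m$, it is $\tilde O(L/\sqrt m)$.

**High-level ideas of the proof.** A single prior may be unstable, but the distribution of $h_U$ over a random $U$ is stable in a weak sense. If we force $U$ to contain a random set $B$, its kernel mean moves by about $\sqrt{|B|/k}$. The $N$ priors estimate this mean to within $N^{-1/2}$. Hence $W$ is close, in Lipschitz norm up to a small additive error, to a function that does not use the data in $B$.

This does not make $\hat h$ stable, because $W$ is not strongly convex. However, an average of Euclidean distances is curved in all directions but one. We use this to locate $\hat h$ by a short search that avoids the data in $B$ and guesses one real number per step. The possible outcomes form a short list. We then chain these lists along a binary subdivision of each fold.

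**Comparison with the literature.** The closest result is the assumption-free stability of bagging in Hilbert spaces [SBW24], of which Lemma 5(c) is a block version. That result concerns the mean of models trained on subsamples, and stability on average. Here the output is of median type, so it may be discontinuous, and it is fitted again on the same data. Moreover, our bound holds with high probability and scales with the observed $W(\hat h)$.

The binary subdivision comes from [FV19, BKZ20], and stable sets of hypotheses appear in [FGK+19]. The curvature of the geometric median objective is studied in [CCZ13, MS24], under conditions that keep the distribution away from a line. We cannot impose such conditions on arbitrary priors.

### 3.2 Lower bounds

**Theorem 3.** *Let $n=1$, $K\ge2$, $k\ge1$ and $\varepsilon>0$. For each statement below, there are fold-blind priors and a problem with $L=1$, $D\le3$ and loss in $[0,1]$ on $\mathcal H$ such that, with probability at least $3/4$, we have $G^{\rm cv}\le0$ and the stated inequality holds for every minimiser $\hat h$.*

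*(i) The loss is convex, every prior is an exact ERM on its training data, $\min_{\mathcal H}R_\mu=0$, and*
$$G(\hat h)=R_\mu(\hat h)\ge\frac1{15}\left(\frac1{\sqrt K}+\sqrt{\frac Km}\right).$$

*(ii) The loss is not convex, and $G(\hat h)\ge\frac12\min\{1,1/\varepsilon\}$.*

The proof is in Appendix B.3.

**Analysis of our bounds.** For $n=1$ and general Lipschitz losses, Theorem 1, Theorem 3 and (3) show that the best coefficient is $L\min\{1,\gamma+L/\varepsilon\}$, up to logarithms. For convex losses it is $L\gamma$, up to logarithms, whenever $\varepsilon\ge Lm^{-3/4}$, because then $\kappa\le m^{-1/4}\le\gamma$.

The restriction to the minimiser is necessary. In one of the convex problems of Appendix B.3, a hypothesis with $W=\sqrt2$ has zero empirical risk and population risk at least $3/8$. No dimension-free coefficient $o(L)$ can therefore hold for all posteriors.

**Role of data-dependent priors.** Fold-blindness cannot be dropped. Let $K$ be even, and merge the folds into two halves. A prior that knows the partition can train only on the half that does not contain its fold. This is allowed in (1). It reproduces the case $K=2$ of Theorem 3(i), so the gap stays constant however large $K$ and $m/K$ are.

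**Role of $K$.** With few folds, there are too few priors for their errors to average out. With many folds, the priors share enough data to overfit in the same direction. These effects cost $K^{-1/2}$ and $\sqrt{K/m}$ respectively, and both occur. They balance at $K\asymp\sqrt m$.

## 4 Learning via Wasserstein regularisation

We now let the priors minimise their empirical risks. The regularised solution then fits the sample almost as well as ERM, whatever the value of $\varepsilon$.

**Theorem 4.** *In the convex case, let each $h_U$ be any minimiser over $\mathcal H$ of the empirical risk on $(z_j)_{j\notin U}$, and let $0<\varepsilon<\infty$. With probability at least $1-\delta$,*

$$R_\mu(\hat h)-\min_{\mathcal H}R_\mu\lesssim\tau^3LD\left(\frac1{\sqrt{nK}}+\sqrt{\frac Km}+\frac{L}{\varepsilon m}\right).$$

The proof is in Appendix B.4.

**One partition.** For $n=1$, $K\asymp\sqrt m$ and $\varepsilon\ge Lm^{-3/4}$, the excess risk is $\tilde O(LD\,m^{-1/4})$ in every dimension. By Theorem 3(i), no choice of $K$ and $\varepsilon$ improves the exponent. This separates (2) from ERM: in Appendix B.3 with $s=1$, an ERM on the full sample and all $K$ priors have excess risk at least $3/8$.

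**Repeated partitions.** For $K=2$, $n=m$ and $\varepsilon\ge L/\sqrt m$, the excess risk is $\tilde O(LD/\sqrt m)$. This matches the minimax lower bound for stochastic convex optimisation [NY83] up to logarithms. A squared penalty around a fixed point also attains this rate [SSSS10], but only with a tuned weight. Here the penalty is built entirely from unregularised fits, and every weight above the threshold works.

## 5 Conclusion and Perspectives

For convex losses, the Wasserstein objective generalises even when its priors overfit and disagree. We determined the rate up to logarithms, and with it the best number of folds.

The constants and logarithms are too large for numerical certificates, and the lower bounds use a very large dimension. We treat only exact minimisers, Dirac distributions and the Euclidean metric. For convex losses, we do not know the sharp rate when $\varepsilon\ll Lm^{-3/4}$, a range that includes the value $1/m$ tested in [VHŞG23]. Finally, Theorem 3(ii) shows that an explanation of small weights for neural networks must use more than the Lipschitz property.

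## A Technical lemmas

We use the following inequality [Pin94]. If $Y_1,\dots,Y_b$ are independent centred vectors in a Hilbert space and $\|Y_j\|\le c$, then

$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le2e^{-t^2/(2bc^2)}. \tag{4}$$

For a finitely supported probability measure $\nu$ on $\mathcal H$, write $\Phi_\nu(x)=\mathbb E_{X\sim\nu}\|x-X\|$. For a map $\Psi$, write $\nu\Psi=\mathbb E_{X\sim\nu}\Psi(X)$.

### A.1 Random partitions

Let $B_1,B_2,\dots$ be the images of fixed disjoint subsets of $[m]$ under a uniform permutation. For non-negative functions $\phi_i$,

$$\mathbb E\prod_i\phi_i(B_i)\le\prod_i\big(\mathbb E\,\phi_i(B_i)^2\big)^{1/2}. \tag{5}$$

This inequality is due to [BCLM11], extending [CLL06]. We recall its proof, assuming by approximation that $\phi_i>0$.

Let $\mathsf A$ generate the random transposition walk, and set $u_i=e^{t\mathsf A}\phi_i^2$ and $H=\prod_i\sqrt{u_i}$. Composing with transpositions on the left or on the right gives the same generator, so $u_i$ remains a function of $B_i$. A transposition of positions changes at most two of the $B_i$. Hence the inequality $\sqrt{ab}\le(a+b)/2$ gives $\mathsf AH\le H\sum_i\mathsf Au_i/(2u_i)=\partial_tH$. Since $\mathbb E\,\mathsf AH=0$, the mean $\mathbb EH$ is non-decreasing. Its values at $t=0$ and $t=\infty$ are the two sides of (5).

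**Lemma 5.** *Let $F$ map the $k$-subsets of $[m]$ into the unit ball of a Hilbert space. For $|B|\le k$, let $F^B$ be the mean of $F(U)$ over $U\supseteq B$. Let $t>0$.*

*(a) With probability at least $1-3e^{-t}$, we have $\big\|\frac1N\sum_iF(I_i)-F^\emptyset\big\|\le8\sqrt{t/N}$.*

*(b) For $B_i$ as in (5) and $0\le\phi_i\le2$, with probability at least $1-e^{-t}$, we have $\sum_i\phi_i(B_i)\le2\sum_i\mathbb E\phi_i(B_i)+4t$.*

*(c) If $B$ is uniform of size $b$, with $1\le b\le k$, then $\mathbb E\|F^B-F^\emptyset\|^2\le4b/k$.*

*Proof.* Since $F$ takes finitely many values, we may work in finite dimension.

(a) Put $g=F-F^\emptyset$. Let $Z$ be a standard Gaussian vector, and let $U_1,\dots,U_N$ be independent uniform $k$-subsets. Applying (5) to each partition gives

$$\mathbb E e^{\lambda^2\|\sum_ig(I_i)\|^2/2}=\mathbb E_Z\mathbb E\prod_ie^{\lambda\langle Z,g(I_i)\rangle}\le\mathbb E_Z\Big(\mathbb E_{U_1}e^{2\lambda\langle Z,g(U_1)\rangle}\Big)^{N/2}\le\mathbb Ee^{2\lambda^2\|\sum_ig(U_i)\|^2}.$$

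In the last step we raised the exponent to $N$, which is allowed because the inner mean is at least one. For $\lambda^2=1/(32N)$, integrating (4) with $c=2$ bounds the right-hand side by $3$. Markov's inequality concludes.

(b) Since $e^x\le1+2x$ on $[0,1]$, (5) gives $\mathbb E\exp(\frac14\sum_i\phi_i)\le\exp(\frac12\sum_i\mathbb E\phi_i)$. Apply Markov's inequality.

(c) Put $\phi(B)=F^B-F^\emptyset$, which is centred. Draw a uniform $k$-subset $U$, and then $a=\lfloor k/b\rfloor$ uniform disjoint $b$-subsets $B_1,\dots,B_a$ of $U$. These are distributed as in (5). Apply (5) to $e^{\lambda\phi}$, one coordinate of $\phi$ at a time, and compare the terms of order $\lambda^2$. This yields $\mathbb E\|\sum_i\phi(B_i)\|^2\le2a\,\mathbb E\|\phi\|^2$. Since $\mathbb E[F(U)\mid B_i]=F^{B_i}$,

$$\mathbb E\|\phi\|^2=\mathbb E\Big\langle\frac1a\sum_i\phi(B_i),F(U)\Big\rangle\le\Big(\frac2a\,\mathbb E\|\phi\|^2\Big)^{1/2}.$$

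Hence $\mathbb E\|\phi\|^2\le2/a\le4b/k$. ∎

### A.2 Comparing two Wasserstein penalties

**Lemma 6.** *There is a map $\Psi$ from $\mathcal H$ to the unit sphere of a Hilbert space such that, for all $\nu,\nu'$ and all $x,y\in\mathbb R^d$,*

$$\big|(\Phi_\nu-\Phi_{\nu'})(x)-(\Phi_\nu-\Phi_{\nu'})(y)\big|\le\Big(4\ln m\,\|\nu\Psi-\nu'\Psi\|+\frac1m\Big)\|x-y\|+\frac{2D}{m^3}.$$

*Proof.* Let $\psi_s$ be the feature map of the kernel $\mathsf k_s(x,y)=e^{-\|x-y\|^2/(2s^2)}$. Then $\|\psi_s(x)-\psi_s(y)\|\le\|x-y\|/s$. In particular, $M_s:=\|\nu\psi_s-\nu'\psi_s\|\le D/s$.

We use the classical identity $\|x-y\|=\sqrt{2/\pi}\int_0^\infty(1-\mathsf k_s(x,y))\,ds$ [Sch38]. It bounds the left-hand side by

$$\int_0^\infty\big|\langle\psi_s(x)-\psi_s(y),\nu\psi_s-\nu'\psi_s\rangle\big|\,ds.$$

The integrand is at most $2$, and also at most $\|x-y\|M_s/s$. So the range $s<D/m^3$ contributes at most $2D/m^3$, and the range $s>mD$ at most $\|x-y\|/m$.

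On the remaining interval, $ds/s$ has mass $4\ln m$. Let $\Psi$ be the feature map of the average of the kernels $\mathsf k_s$ under this measure, normalised to mass one. Then $\|\nu\Psi-\nu'\Psi\|^2$ is the corresponding average of $M_s^2$. By Cauchy–Schwarz, the integral of $M_s/s$ over this interval is at most $4\ln m\,\|\nu\Psi-\nu'\Psi\|$. ∎

### A.3 Locating a minimiser up to one direction

**Lemma 7.** *Let $f:\mathbb R^d\to\mathbb R$ be convex, $q\in\mathcal H$ and $r>0$. There exist $p\in\mathcal H$, $\xi\in\partial f(p)$ and a line $\mathcal L$, depending only on $(f,\nu,q,r)$, with the following property. Suppose that $h\in\mathcal H$ and $\alpha\ge0$ satisfy $\|h-q\|\le r$ and*

$$\mathbb E_{X\sim\nu}\frac{r}{\|h-X\|+2r}\ge\frac18, \tag{6}$$

$$\langle\xi,h-p\rangle+\Phi_\nu(h)-\Phi_\nu(p)\le\alpha\|h-p\|+\alpha^2r. \tag{7}$$

*Then $\operatorname{dist}(h,\mathcal L)\le0.98\,\|h-q\|+2\alpha r$.*

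*Proof.* Let $p$ minimise $f+\Phi_\nu+\|\cdot-q\|^2/(2r)$ over $\mathcal H$. By optimality, there are $\xi\in\partial f(p)$ and subgradients $u_X$ of $\|\cdot-X\|$ at $p$ such that

$$\langle\xi+\mathbb Eu_X,x-p\rangle\ge\frac1r\langle q-p,x-p\rangle\qquad\text{for all }x\in\mathcal H. \tag{8}$$

Put $\omega_X=r/(\|q-X\|+r)$ and $\Sigma=\mathbb E[\omega_Xu_Xu_X^\top]$. Let $\mathcal L$ be the line through $p$ along a top eigenvector of $\Sigma$. Since $\operatorname{tr}\Sigma\le\mathbb E\omega_X$, the top eigenvalue is at most $\mathbb E\omega_X$ and all the others are at most $\frac12\mathbb E\omega_X$.

Now take $h$ as in the statement. Set $v=h-p$, $a=\|h-q\|$ and $y=\operatorname{dist}(h,\mathcal L)$, so that $y\le\|v\|$. Define

$$\beta_X=\|h-X\|-\|p-X\|-\langle u_X,v\rangle=\|h-X\|-\langle u_X,h-X\rangle\ge0.$$

Then

$$2\|h-X\|\,\beta_X\ge\|h-X\|^2-\langle u_X,h-X\rangle^2=\|v\|^2-\langle u_X,v\rangle^2.$$

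The equality holds because either $X=p$, or $u_X$ is a unit vector parallel to $p-X$.

Since $a\le r$, we have $\|h-X\|\le r/\omega_X$, and (6) gives $\mathbb E\omega_X\ge1/8$. Therefore

$$\mathbb E\beta_X\ge\frac{\mathbb E\omega_X\,\|v\|^2-v^\top\Sigma v}{2r}\ge\frac{y^2}{32r}.$$

Combine this with (7), (8) and $\langle q-p,v\rangle\ge\|v\|^2-a\|v\|$ to get

$$\|v\|^2+\frac{y^2}{32}\le(a+\alpha r)\|v\|+\alpha^2r^2\le\frac{\|v\|^2}2+\frac{(a+2\alpha r)^2}2.$$

Thus $\frac{17}{16}y^2\le(a+2\alpha r)^2$, which implies the claim. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Step 1: Subdivide the folds.** Generate each partition as the image of $K$ consecutive intervals under a uniform permutation. Halve these intervals as evenly as possible, recursively, $J=\lfloor\log_2k\rfloor$ times. Call the images of all the resulting intervals *blocks*.

A fold is a block of depth $0$. It contains $2^l$ blocks of depth $l$, with sizes between $b_l/2$ and $2b_l$, where $b_l=k2^{-l}$. Note that $1\le b_J<2$. We write $B^+$ for the parent of $B$. Within a given fold, $\operatorname{Av}_l$ denotes the average over the blocks of depth $l$, with weights $|B|/k$.

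Let $\hat\nu=\frac1N\sum_i\delta_{h_i}$, so that $W=\Phi_{\hat\nu}$. For fixed $S$, let $\nu_B$ be the law of $h_U$ when $U$ is uniform among the $k$-subsets containing $B$. In the convex case, set

$$f_B=\frac1{\varepsilon m}\Big(\sum_{j\notin B}\ell(\cdot,z_j)+|B|\,R_\mu\Big).$$

Otherwise, or if $\varepsilon=\infty$, set $f_B=0$. Neither $\nu_B$ nor $f_B$ uses $(z_j)_{j\in B}$.

**Step 2: Build a list for each block.** Fix a scale $r\in\{2^jD/m:0\le j\le\lceil\log_2m\rceil\}$. For a block $B$ and $q\in\mathcal H$, apply Lemma 7 to $(f_B,\nu_B,q,r)$, obtaining $p$, $\xi$ and $\mathcal L$. Take an $(r/m)$-net of the part of $\mathcal L$ within distance $2r$ of $q$, and project it onto $\mathcal H$. Let $T_{B,r}(q)$ consist of these points and $q$ itself. We can arrange that $|T_{B,r}(q)|\le5m$.

Extend $T_{B,r}$ to sets by taking unions. Using its 70-fold iterate, define

$$\mathcal N_{I_i,r}=\{h_i\},\qquad\mathcal N_{B,r}=T_{B,r}^{70}(\mathcal N_{B^+,r}).$$

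The list $\mathcal N_{B,r}$ contains $\mathcal N_{B^+,r}$ and all the intermediate lists. It has at most $(5m)^{70J}$ points, and it does not use $(z_j)_{j\in B}$.

In the convex case, subdifferentials commute with sums and expectations [Ber73]. So the vector $\xi$ attached to $(B,r,q)$ can be written as

$$\xi=\frac1{\varepsilon m}\Big(\sum_{j\notin B}g_j+|B|\,\mathbb E_{z\sim\mu}g(z)\Big),\qquad g_j\in\partial\ell(p,z_j),\quad g(z)\in\partial\ell(p,z),$$

where the choices do not use the data in $B$. Replacing $|B|\,\mathbb Eg(z)$ by $\sum_{j\in B}g(z_j)$ gives a subgradient $\hat\xi$ of $\hat R_S/\varepsilon$ at $p$.

**Step 3: Define the good event.** Condition on the permutations and on the data outside $B$, and apply (4). Then take a union bound over blocks, scales and pairs of list points. The logarithm of their number is $\lesssim\tau^2$. With probability at least $1-\delta/2$, for all $B$, $r$ and $q,q'\in\mathcal N_{B,r}$,

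$$|G_B(q)-G_B(q')|\lesssim\frac{L\tau}{\sqrt{|B|}}\|q-q'\|, \tag{9}$$

and, in the convex case,

$$\|\hat\xi-\xi\|\le\kappa_B:=\frac{C_0L\tau\sqrt{|B|}}{\varepsilon m}, \tag{10}$$

where $C_0$ is universal. Outside the convex case, set $\kappa_B=L/\varepsilon$.

Next condition on $S$, and use Lemma 5 with $F(U)=\Psi(h_U)$. Apply part (b) to the functions $\|F^B-F^\emptyset\|$ over the blocks of one depth in one fold, bounding their means by part (c). After a union bound, with probability at least $1-\delta/2$, for all folds and depths,

$$\|\hat\nu\Psi-\nu_\emptyset\Psi\|\lesssim\sqrt{\frac\tau N},\qquad\operatorname{Av}_l\|\nu_B\Psi-\nu_\emptyset\Psi\|\lesssim\sqrt{\frac{b_l}k}+\frac{\tau b_l}k.$$

From now on, we work on the intersection of these two events. Define

$$\alpha_B=4\ln m\,\|\hat\nu\Psi-\nu_B\Psi\|+\kappa_B+\frac2m.$$

Since $\sum_lb_l^{-1/2}\lesssim1$, $\sum_lb_l^{1/2}\lesssim\sqrt k$ and $J\lesssim\tau$, every fold satisfies

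$$\sum_{l=1}^J\frac{\operatorname{Av}_l\alpha_B}{\sqrt{b_l}}\lesssim\tau^2(\gamma+\kappa). \tag{11}$$

**Step 4: The lists approach the minimiser.** Fix a minimiser $\hat h$ and a fold $I_i$. Let $r$ be the smallest scale that is at least $\max\{\|\hat h-h_i\|,W(\hat h)\}$. Then

$$r\le2\|\hat h-h_i\|+2W(\hat h)+D/m. \tag{12}$$

Let $B$ be a block of this fold, and let $q\in\mathcal N_{B,r}$ satisfy $a:=\|\hat h-q\|\le r$. We claim that

$$\operatorname{dist}\big(\hat h,T_{B,r}(q)\big)\le\min\{a,\ 0.98a+10\alpha_Br\}. \tag{13}$$

The bound by $a$ holds because $q\in T_{B,r}(q)$. It also settles the case $\alpha_B>1/10$. We may therefore assume $\alpha_B\le1/10$, and we check the hypotheses of Lemma 7.

As $\alpha_B^2r\ge4D/m^3$, Lemma 6 gives, for all $x,y\in\mathbb R^d$,

$$\big|(\Phi_{\nu_B}-W)(x)-(\Phi_{\nu_B}-W)(y)\big|\le(\alpha_B-\kappa_B)\|x-y\|+\alpha_B^2r. \tag{14}$$

*Hypothesis (7).* Minimality of $\hat h$ gives $W(\hat h)-W(p)\le(\hat R_S(p)-\hat R_S(\hat h))/\varepsilon$. In the convex case, the right-hand side is at most $-\langle\hat\xi,\hat h-p\rangle$, and we apply (10). Otherwise $\xi=0$, and we use the Lipschitz property. In both cases,

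$$\langle\xi,\hat h-p\rangle+W(\hat h)-W(p)\le\kappa_B\|\hat h-p\|.$$

Together with (14), this proves (7) with $\alpha=\alpha_B$.

*Hypothesis (6).* Take any vector $w$ of norm $4r$. The triangle inequality gives $W(\hat h+w)+W(\hat h-w)-2W(\hat h)\ge6r$. By (14), the same second difference for $\Phi_{\nu_B}$ is at least $6r-8\alpha_Br-2\alpha_B^2r\ge5r$.

On the other hand, consider a point $X$ at distance $\rho$ from $\hat h$. By the parallelogram identity, the second difference of $\|\cdot-X\|$ is at most

$$2\sqrt{\rho^2+16r^2}-2\rho\le\frac{32r^2}{\rho+2r}.$$

So the expectation in (6) is at least $5/32>1/8$.

Lemma 7 now gives $\operatorname{dist}(\hat h,\mathcal L)\le0.98a+2\alpha_Br$. If this distance is at least $a$, the point $q$ itself satisfies (13). Otherwise, the point of $\mathcal L$ nearest to $\hat h$ lies within $2r$ of $q$, and hence within $r/m\le\alpha_Br$ of the net. Projecting onto $\mathcal H$ does not increase distances to $\hat h$. This proves (13).

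Let $q_B$ be a point of $\mathcal N_{B,r}$ nearest to $\hat h$, and put $a_B=\|\hat h-q_B\|$. We have $a_{I_i}\le r$ and $0.98^{70}<1/4$. Iterating (13) down the tree gives

$$a_B\le\min\{a_{B^+},\ a_{B^+}/4+500\alpha_Br\}. \tag{15}$$

**Step 5: Chain the lists.** The gap on a parent block is the weighted average of the gaps on its children. Hence

$$G_{I_i}(\hat h)-G_{I_i}(h_i)=\sum_{l=1}^J\operatorname{Av}_l\big[G_B(q_B)-G_B(q_{B^+})\big]+\operatorname{Av}_J\big[G_B(\hat h)-G_B(q_B)\big].$$

For the sum, use (9) and $\|q_B-q_{B^+}\|\le2a_{B^+}$. The last term is at most $2L\operatorname{Av}_Ja_B$ in absolute value, and $b_J<2$. With $A_l=\operatorname{Av}_la_B/\sqrt{b_l}$, we obtain

$$|G_{I_i}(\hat h)-G_{I_i}(h_i)|\lesssim L\tau\sum_{l=0}^JA_l.$$

We have $A_0\le r/\sqrt k$, and (15) gives

$$A_l\le\frac{\sqrt2}4A_{l-1}+500\,r\,\frac{\operatorname{Av}_l\alpha_B}{\sqrt{b_l}}.$$

Summing over $l$ and using (11), we get $\sum_lA_l\lesssim r\tau^2(\gamma+\kappa)$. Thus

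$$|G_{I_i}(\hat h)-G_{I_i}(h_i)|\lesssim\tau^3(\gamma+\kappa)Lr.$$

Insert (12) and average over $i$ to conclude. ∎

### B.2 Proof of Corollary 2

The hypothesis implies $\varepsilon\ge L/\sqrt m$. Hence $\kappa\le\gamma$, and $C\tau^3(\gamma+\kappa)L\le\varepsilon$. By Theorem 1, it remains to bound $G^{\rm cv}$.

Let $\lambda>0$, and condition on the partitions and the data outside $I_i$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb E\exp(\lambda kG_{I_i}(h_i))\le e^{k\lambda^2/2}$. By Jensen's inequality over the folds, as in [BKL99], the same bound holds for $G^{\rm cv}$. Markov's inequality with the best $\lambda$ yields $G^{\rm cv}\le\sqrt{2\ln(1/\delta)/k}$ with probability at least $1-\delta$. ∎

### B.3 Proof of Theorem 3

Let $\mu$ be uniform on $[M]$, where $M=2m^2$. With probability at least $3/4$ the sample points are distinct, and we work on this event. We identify $S$ with its set of values, and write $S_i$ for the values in fold $i$. A fresh point lies outside $S$ with probability at least $3/4$.

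**Step 1: A family of convex problems.** Let $\mathcal H$ be the unit ball of $(\mathbb R^2)^{\otimes M}$. For $s\in(0,1]$, put $\mathbf a=(1,0)$ and $\mathbf b=(\sqrt{1-s^2},s)$. For $T\subseteq[M]$, let $x_T$ be the tensor product whose $z$-th factor is $\mathbf b$ if $z\in T$, and $\mathbf a$ otherwise. Let $P_z$ project the $z$-th factor orthogonally onto $\mathbf b^\perp$. Define

$$\ell(h,z)=\max\{0,\|P_zh\|-s/K\}.$$

This loss is convex and $1$-Lipschitz, and it vanishes at $h=0$. For $s=1$, it is a thresholded variant of the example in [SSSS10].

The norm $\|P_zx_T\|$ equals $0$ if $z\in T$, and $s$ otherwise. So the fold-blind priors $h_i=x_{S\setminus S_i}$ are exact ERMs. Each of them attains its largest loss on every point of its own fold, which gives $G^{\rm cv}\le0$.

**Step 2: Identify the minimiser.** The priors are unit vectors with $\langle h_i,h_j\rangle=(1-s^2)^k$ for $i\ne j$. They form a regular simplex, so their centroid $\bar h$ minimises $W$. Every minimiser of $W$ lies in this simplex, since projecting an outside point onto it strictly decreases all the distances.

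For a convex combination $h=\sum_it_ih_i$ and $z\in S_i$, we have $\|P_zh\|=st_i$. Thus $\bar h$ is the only point of the simplex with zero empirical risk. It is therefore the only point that minimises both terms of (2), and $\hat h=\bar h$ for every $\varepsilon>0$.

**Step 3: Compute its risk.** For $z\notin S$, all the priors have $z$-th factor $\mathbf a$, so $\|P_z\bar h\|=s\|\bar h\|$. Moreover,

$$\|\bar h\|^2=\frac1K+\Big(1-\frac1K\Big)(1-s^2)^k.$$

In particular $1/K\le\|\bar h\|/\sqrt2$, and so

$$G(\hat h)=R_\mu(\hat h)\ge\frac34s\Big(\|\bar h\|-\frac1K\Big)\ge\frac{s\|\bar h\|}5.$$

For $s=1$, the right-hand side equals $1/(5\sqrt K)$. For $s^2=1/(2k)$, we have $\|\bar h\|^2\ge1/2$, and it is at least $1/(10\sqrt k)$. The better of these two choices proves (i).

When $s=1$, the hypothesis $x_S$ has zero empirical risk and $W(x_S)=\sqrt2$. It has population risk at least $\frac34(1-1/K)\ge3/8$, and so does every prior. This justifies the remarks in Sections 3.2 and 4.

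**Step 4: A non-convex problem.** Take $s=1$, so that the $x_T$ form an orthonormal basis. Let $\mathcal H$ be the product of two unit balls, with points $(w,u)$. Let $Q_z$ project onto the span of $\{x_T:|T|=m,\ z\in T\}$. Set

$$\ell((w,u),z)=1-\|Q_zu\|,\qquad h_i=(x_{S\setminus S_i},0).$$

The loss is constant at the priors, so $G^{\rm cv}=0$.

Among points with $\|u\|=t$, the empirical risk has minimum $1-t$, attained exactly when $u=\pm tx_S$. The penalty depends on $u$ only through $t$, and its minimum over $w$ is $(1-1/K+t^2)^{1/2}$. The resulting objective in $t\in[0,1]$ has derivative at most $-1+\sqrt2\,\varepsilon t$.

Every minimiser therefore has $u=\pm tx_S$ with $t\ge\min\{1,1/(\sqrt2\,\varepsilon)\}$. Its gap is $t(1-m/M)\ge3t/4$, which proves (ii). ∎

### B.4 Proof of Theorem 4

Let $h^\star$ minimise $R_\mu$ over $\mathcal H$. We decompose the excess risk as

$$R_\mu(\hat h)-R_\mu(h^\star)=\big[G(\hat h)-G^{\rm cv}\big]+\frac1N\sum_i\big[G_{I_i}(h_i)-G_{I_i}(h^\star)\big]+\big[\hat R_S(\hat h)-\hat R_S(h^\star)\big].$$

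We allow failure probability $\delta/3$ for each term. Theorem 1 bounds the first, since $W\le D$. The second is $\lesssim LD\sqrt{\tau/k}$, by (4) and a union bound. It remains to bound the third.

**Step 1: Use the optimality of the priors.** For $\eta>0$, let $c$ minimise $\sum_i\rho_i$ over $\mathbb R^d$, where $\rho_i=(\|c-h_i\|^2+\eta^2)^{1/2}$. The vectors $e_i=(h_i-c)/\rho_i$ have norm at most one and sum to zero. In particular, $c$ is a convex combination of the priors, so $c\in\mathcal H$ and $\rho_i\le D+\eta$.

Choose $g_j\in\partial\ell(c,z_j)$. Let $\bar g$, $g_{I_i}$ and $g_{-i}$ be their means over $[m]$, over $I_i$ and outside $I_i$. Write $\hat R_{-i}$ for the empirical risk outside $I_i$. By convexity and the minimality of $h_i$,

$$0\le\hat R_{-i}(c)-\hat R_{-i}(h_i)\le-\rho_i\langle g_{-i},e_i\rangle.$$

It follows that $\hat R_{-i}(c)-\hat R_{-i}(h^\star)\le-(D+\eta)\langle g_{-i},e_i\rangle$.

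Now average over $i$. The functions $\hat R_{-i}$ average to $\hat R_S$, the $e_i$ sum to zero, and $\bar g-g_{-i}=(g_{I_i}-\bar g)/(K-1)$. Hence

$$\hat R_S(c)-\hat R_S(h^\star)\le\frac{D+\eta}{K-1}\Big(\frac1N\sum_i\|g_{I_i}-\bar g\|^2\Big)^{1/2}. \tag{16}$$

**Step 2: Control the fold means uniformly.** To each partition, associate the orthogonal projector $\Pi$ on $\mathbb R^m$ that replaces every entry by its fold mean minus the overall mean. Let $\bar\Pi$ be the average of these $n$ projectors, and let $\mathbf g$ be the matrix with rows $g_j$. Then

$$\frac1N\sum_i\|g_{I_i}-\bar g\|^2=\frac1m\operatorname{tr}(\mathbf g^\top\bar\Pi\,\mathbf g)\le L^2\|\bar\Pi\|_{\rm op}.$$

By symmetry, $\|\mathbb E\Pi\|_{\rm op}=(K-1)/(m-1)\le K/m$. For independent $m\times m$ matrices with $0\preceq\Pi_a\preceq I$, the matrix Chernoff inequality [Tro12] states that

$$\mathbb P\Big(\Big\|\sum_a\Pi_a\Big\|_{\rm op}\ge t\Big)\le m\exp\Big((e-1)\Big\|\sum_a\mathbb E\Pi_a\Big\|_{\rm op}-t\Big).$$

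So $\|\bar\Pi\|_{\rm op}\lesssim K/m+\tau/n$ with probability at least $1-\delta/3$. On this event, the right-hand side of (16) is $\lesssim L(D+\eta)\gamma\sqrt\tau$ for every $\eta$.

**Step 3: Return to the minimiser.** As $\eta\to0$, the points $c$ have a limit point $c_0\in\mathcal H$, and $c_0$ minimises $W$. Comparing $\hat h$ with $c_0$ in (2) gives $\hat R_S(\hat h)\le\hat R_S(c_0)$. Therefore $\hat R_S(\hat h)-\hat R_S(h^\star)\lesssim LD\gamma\sqrt\tau$. Adding the three bounds completes the proof. ∎
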